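\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Aa}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\singsupp}{singsupp}

\begin{document}
\title{Random tree Besov priors -- Exact regularity and singularities of all projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The random tree Besov priors of Kekkonen, Lassas, Saksman and Siltanen produce functions $f$ on $\R^d$ whose singular support is a random fractal $\tau$ of dimension $\gamma$. We sharpen their regularity theorem and extend it from $f$ to its tomographic images. For every smooth submersion $F$ into $\R^m$ and every smooth weight, we determine exactly which Besov spaces contain the function obtained by integrating $f$ over the fibres of $F$, endpoints included. We also show that singularities never cancel: if the weight has no zeros on $\tau$, the singular support of this function is $F(\tau)$. One event of probability one serves for all maps and weights. The regularity has a phase transition at $\gamma=m<d$, where a logarithmic correction appears. The identity map gives back the original theorem, and linear maps yield the Sobolev wave front set of $f$.

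\section{Introduction}

In many inverse problems the unknown function is seen only through its integrals. A radiograph records integrals over a bundle of lines, and other imaging methods use planes, spheres or curved rays. The measurement is modelled as
\begin{align*}
M=Af+\e\mathbb W,
\end{align*}
where $\mathbb W$ is white noise and $A$ integrates over the level sets of a smooth map. In the Bayesian approach $f$ is drawn from a prior. If the prior is designed to have singularities of a particular kind, it is natural to ask what remains of them in $Af$.

Wavelet-based Besov priors were proposed in \cite{LSS} as a discretisation-invariant substitute for total variation priors. Kekkonen, Lassas, Saksman and Siltanen \cite{KLSS} modified the $B^s_{pp}$ prior by keeping only the coefficients on a Galton--Watson tree. The tree determines a fractal percolation set $\tau$, which has dimension $\gamma\in(0,d]$ when it is not empty. Their main result \cite[Theorem 5]{KLSS} says that, for $C^r$ wavelets and almost surely on $\{\tau\ne\emptyset\}$,
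\begin{align}\label{eq:old}
f\in B^t_{pp}\iff t<s-\frac\gamma p,\qquad\text{and}\qquad \singsupp_r(f)=\tau.
\end{align}
Schwab and Stein \cite[Theorem 2.11]{SchwabStein} extended the positive part of \eqref{eq:old}. They showed that $f\in B^t_{qq}$ for $0<t<s-d/p+(d-\gamma)/q$, and proved moment bounds in Besov and H\"older norms. A data-driven choice of parameters is studied in \cite{KT}. Exact Besov criteria for series with independent coefficients can be found in \cite{ASS,Bochkina,HJV}, and the pointwise regularity of a related Markov tree model in \cite{Durand}.

X-ray tomography is one of the motivating examples in \cite{KLSS}, but the regularity results above concern $f$ itself. They do not determine the behaviour of $Af$, because integration can erase singularities. For instance, a projection of the indicator function of a disc is singular at only two points. For a random function there are uncountably many directions in which such a cancellation might happen.

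In this paper we extend \eqref{eq:old} to every operator $Af=F_*(wf)$, where $F$ is a smooth submersion into $\R^m$, $1\le m\le d$, and $w$ is a smooth weight that is not identically zero on $\tau$. We show that $Af\in B^t_{qu}$ for $t<t_q$ and $Af\notin B^t_{qu}$ for $t>t_q$, where
\begin{align}\label{eq:tq}
t_q=s-\frac dp+d-m+
\begin{cases}(m-\gamma)/q,&\gamma\le m,\\ (m-\gamma)/2,&\gamma\ge m,\end{cases}
\end{align}
and we settle the case $t=t_q$ for all $1\le q,u\le\infty$. As usual, the wavelets must be smooth enough: we need $|t_q|<r$. We also prove that $\singsupp_r(Af)=F(\tau)$ when $w$ has no zeros on $\tau$. The exceptional null set does not depend on $F$ or $w$, so both may be chosen after looking at $f$. The case $F=\mathrm{id}$, $q=u=p$ is \eqref{eq:old}. For the identity map the wavelet coefficients decide the question directly. In general the projected wavelets overlap and are far from orthogonal, and most of our work goes into controlling this.

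Two other lines of research are close to ours. For Gaussian fields with stationary increments and a fixed direction, Bonami and Estrade \cite{BE} showed that a windowed Radon transform gains half a derivative for each integrated variable; see also \cite{BR}. This agrees with \eqref{eq:tq} for $\gamma=d$. Projections of the set $\tau$ and of its natural measure in all directions at once, and also several classes of nonlinear images, were studied by Rams and Simon \cite{RS}, Peres and Rams \cite{PR}, and Shmerkin and Suomala \cite{SS}. From these works we take the strategy of combining large deviation bounds at each scale with a finite net of maps. Our logarithmic correction has the same origin, critical branching, as the $1/n$ decay of Favard length found by Peres and Solomyak \cite{PS} and by Chang, Shmerkin and Suomala \cite{CSS}. These projection theorems concern sets and positive measures, where no cancellation can occur.

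Section \ref{Sec:prelim} describes the prior, the forward operators and the probabilistic tools. In Section \ref{Sec:main} we first estimate how the cubes of the tree overlap under a smooth map, and then prove the main result, Theorem \ref{Thm:main}. Section \ref{Sec:tomo} contains consequences for tomography.

\section{Priors and forward operators}\label{Sec:prelim}

\subsection{Besov spaces and wavelets}

We write $\|\cdot\|_q$ for the $L^q$ norm. The push-forward of a compactly supported distribution $g$ by a smooth map $F$ is defined by $\langle F_*g,\varphi\rangle=\langle g,\varphi\circ F\rangle$. An integer $r\ge1$ is fixed throughout, and $\singsupp_r(g)$ is the complement of the largest open set on which $g$ is $C^r$.

We describe Besov spaces by local means. Take a real $\theta_0\in C_0^\infty(\R^m)$ with non-zero integral, and put $\theta=\Delta^r\theta_0$ and $\theta_n=2^{nm}\theta(2^n\,\cdot)$ for $n\ge1$. For $t<r$, $1\le q,u\le\infty$ and a compactly supported distribution $g$,
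\begin{align}\label{eq:means}
g\in B^t_{qu}(\R^m)\iff \big(2^{nt}\|\theta_n*g\|_q\big)_{n\ge1}\in\ell^u,
\end{align}
see \cite[Theorem 1.10]{Triebel} and \cite{Rychkov}.

Let $\phi$ and $\Psi^\ell$, $1\le\ell\le2^d-1$, be the scaling function and the wavelets of an orthonormal multiresolution analysis of $L^2(\R^d)$. They are assumed real, compactly supported and $C^r$. The wavelets are then orthogonal to polynomials of degree less than $r$ \cite{Meyer}. A single wavelet may well have a vanishing projection, but this cannot happen to all of them at once.

\begin{lemma}\label{Lem:nonzero}
If $L:\R^d\to\R^m$ is linear and surjective, then $\theta*L_*\Psi^\ell\ne0$ for some $\ell$.
\end{lemma}

\begin{proof}
A multiresolution analysis satisfies $|\hat\phi(\xi)|^2=|\hat\phi(2\xi)|^2+\sum_\ell|\hat\Psi^\ell(2\xi)|^2$. If all $\hat\Psi^\ell$ vanished on a line $\R\xi$, $\xi\neq0$, then $|\hat\phi(2^j\xi)|$ would not depend on $j\in\Z$. This is impossible, since $\hat\phi(0)\ne0$ and $\hat\phi$ tends to zero at infinity. Hence $\hat\Psi^\ell\circ L^T$, the Fourier transform of $L_*\Psi^\ell$, is a non-zero entire function for some $\ell$. So is its product with $\hat\theta$.
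\end{proof}

\subsection{Random tree Besov priors}

We identify the node $(j,k)$ with the closed dyadic cube $Q=2^{-j}(k+[0,1]^d)$ of level $j$, and write $x_Q=2^{-j}k$ and $\Psi^\ell_Q=\Psi^\ell(2^j(\cdot-x_Q))$. The following is \cite[Definition 3]{KLSS} in this notation.

\begin{definition}\label{Def:prior}
Let $1\le p<\infty$, $0<\gamma\le d$, $\beta=2^{\gamma-d}$ and $\alpha=s-d/p$. Put $T_0=\{[0,1]^d\}$, and form $T_{j+1}$ by keeping each of the $2^d$ children of each cube in $T_j$ independently with probability $\beta$. Let the variables $X^\ell_Q$ be independent of each other and of $T=\bigcup_jT_j$, with law $\mathcal N_p$ of density proportional to $\exp(-|x|^p/(2\kappa^p))$. We set
\begin{align*}
f=\sum_{j\ge0}2^{-j\alpha}\sum_{Q\in T_j,\ \ell}X^\ell_Q\Psi^\ell_Q,\qquad
\tau=\bigcap_{j\ge0}\ \bigcup_{Q\in T_j}Q.
\end{align*}
\end{definition}

The number of level $j$ descendants of a cube of $T$, divided by $2^{j\gamma}$, converges almost surely to a finite limit. The limit is positive when the cube has infinitely many descendants \cite[Chapter I]{AN}. Every open set that meets $\tau$ contains such a cube. Thus, almost surely,
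\begin{gather}
\sup_j2^{-j\gamma}\#T_j<\infty,\label{eq:GW1}\\
\liminf_{j\to\infty}2^{-j\gamma}\#\{Q\in T_j:Q\subset O\}>0\quad\text{for every open $O$ meeting $\tau$}.\label{eq:GW2}
\end{gather}

We assume throughout that $s-\gamma/p>-r$, which is also needed for the wavelet characterisation behind \eqref{eq:old}. The vanishing moments give
\begin{align}\label{eq:moments}
|\langle\Psi^\ell_Q,\varphi\rangle|\le C2^{-j(d+r)}\|\varphi\|_{C^r},
\end{align}
and therefore
\begin{align}\label{eq:Xi}
|\langle f,\varphi\rangle|\le C\,\Xi\,\|\varphi\|_{C^r},\qquad
\Xi=\sum_j2^{-j(\alpha+d+r)}\sum_{Q\in T_j,\ \ell}|X^\ell_Q|.
\end{align}
Let $\E_X$ denote expectation given $T$. Since $\alpha+d+r>\gamma$, \eqref{eq:GW1} and Minkowski's inequality show that $\E_X\Xi^q<\infty$ for all $q<\infty$. In particular $f$ is almost surely a compactly supported distribution on $\R^d$.

\subsection{Generalised projections}

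\begin{definition}
Let $1\le m\le d$, let $w\in C_0^\infty(\R^d)$ be real, and let $F$ be a $C^\infty$ map into $\R^m$ that is defined and has rank $m$ on a neighbourhood of $\supp w$. We call
\begin{align*}
Ag=A_{F,w}\,g=F_*(wg)
\end{align*}
a generalised projection of rank $m$.
\end{definition}

{\bf Example 1.} For $m=d$ we obtain localisations and smooth deformations of $g$. For $m=d-1$, orthogonal projections give parallel-beam radiographs and $F(x)=(x_1,\dots,x_{d-1})/x_d$ gives a cone-beam radiograph. The weight can account for a smooth attenuation. For $m=1$, the maps $x\cdot e$ and $|x-x_0|$ give integrals over parallel hyperplanes and concentric spheres.

\medskip
We divide these operators into countably many classes. Let $E$ be a finite union of closed dyadic cubes, and let $K>r$ and $\Lambda\ge1$ be integers. The class $\Mm=\Mm(E,K,\Lambda)$ consists of the smooth maps $F:\R^d\to\R^m$ supported in $[-\Lambda,\Lambda]^d$ such that $\|F\|_{C^K}\le\Lambda$ and all $m$ singular values of $DF$ are at least $1/\Lambda$ on $E$. The class $\Aa=\Aa(E,K,\Lambda)$ consists of the pairs $(F,w)$ with
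\begin{align*}
F\in\Mm,\qquad\|w\|_{C^K}\le\Lambda,\qquad\operatorname{dist}(\supp w,\R^d\setminus E)\ge1/\Lambda.
\end{align*}
After a cut-off of $F$, every generalised projection belongs, \emph{for every} $K$, to some class $\Aa(E,K,\Lambda)$.

Constants $C,c>0$ may depend on the class, but not on its members or on the levels. We let $j_0\ge1$ be a sufficiently large level depending on the class. In particular, $E$ is a union of cubes of level $j_0$.

A bounded subset of $C^k$ on a $d$-dimensional cube has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-d/k})$ elements, by the Kolmogorov--Tikhomirov theorem \cite[Theorem 2.7.1]{VW}. We apply this with $k=K-r$ to each derivative of order at most $r$. It follows that if $R,\e>0$ and $K>r+Rd/\e$, then each of $\Mm$ and $\Aa$ contains deterministic $2^{-Rj}$-nets $\mathcal D_j$ in the $C^r$ norm with
\begin{align}\label{eq:net}
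\sum_j\#\mathcal D_j\,\exp(-c2^{\e j})<\infty\qquad\text{for every }c>0.
\end{align}

For a cube $Q\subset E$ of level $j\ge j_0$ we define $\chi_Q=2^{j(d-m)}F_*\one_Q$. We write $DF^+=DF^T(DF\,DF^T)^{-1}$ for the right inverse of $DF$.

\begin{lemma}\label{Lem:cube}
Let $F,\tilde F\in\Mm$. Every sufficiently small cube $P\subset E$ satisfies $F_*\one_P\le C(\operatorname{diam}P)^{d-m}$. In particular $F_*\one_E\le C$, and
\begin{align}\label{eq:chi}
0\le\chi_Q\le C,\qquad\int\chi_Q=2^{-jm},\qquad\supp\chi_Q\subset B(F(x_Q),C2^{-j}).
\end{align}
Moreover, $\|F_*\one_Q-\tilde F_*\one_Q\|_1\le C\|F-\tilde F\|_{C^1}$.
\end{lemma}

\begin{proof}
Let $L$ be the value of $DF$ at a point of $P$. For small $P$ we have $\|DF-L\|\le1/(2\Lambda)$ on $P$. On the intersection of $P$ with any translate of $(\ker L)^\perp$ it follows that $|F(x)-F(x')|\ge|x-x'|/(2\Lambda)$. By Fubini's theorem, $|P\cap F^{-1}(S)|\le C(\operatorname{diam}P)^{d-m}|S|$ for Borel sets $S$. This gives the first assertions.

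For the last one we may assume that $\|F-\tilde F\|_{C^1}$ is small. Then the derivatives of $F_\vartheta=F+\vartheta(\tilde F-F)$, $0\le\vartheta\le1$, have singular values at least $1/(2\Lambda)$ on $E$. The vector field $v=DF_\vartheta^+(\tilde F-F)$ satisfies $\|v\|_{C^1(Q)}\le C\|F-\tilde F\|_{C^1}$, and for a test function $\varphi$
\begin{align*}
\frac{d}{d\vartheta}\int_Q\varphi\circ F_\vartheta=\int_Qv\cdot\nabla(\varphi\circ F_\vartheta).
\end{align*}
By the divergence theorem the right side is at most $C\|\varphi\|_\infty\|v\|_{C^1(Q)}$ in absolute value. Integration in $\vartheta$ and duality finish the proof.
\end{proof}

\subsection{Sums of independent random functions}

\begin{lemma}\label{Lem:prob}
Let $1\le q<\infty$.

\textup{(a)} Let $\xi_i$ be i.i.d.\ and either bounded or of law $\mathcal N_p$. Suppose that $\sum_i\|g_i\|_q<\infty$, and put $Y=\|\sum_i\xi_ig_i\|_q$ and $\sigma=\sup_{\|z\|_{\ell^2}\le1}\|\sum_iz_ig_i\|_q$. Then
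\begin{align*}
\Pp\big(|Y-(\E Y^q)^{1/q}|>x\sigma\big)\le Ce^{-cx},\qquad x>0,
\end{align*}
where $C$ and $c$ depend only on $q$ and the law of $\xi_1$.

\textup{(b)} Let $X_i$ be i.i.d.\ of law $\mathcal N_p$. There are constants $0<c_q\le C_q<\infty$ such that $c_q\le(\E|\sum_iz_iX_i|^q)^{1/q}\le C_q$ whenever $\|z\|_{\ell^2}=1$, and $c_q\to\infty$ as $q\to\infty$.
\end{lemma}

\begin{proof}
By approximation it suffices to consider finite sums.

(a) The variable $Y$ is a convex function of $(\xi_i)$ with Euclidean Lipschitz constant $\sigma$. Such a function differs from its median by more than $x\sigma$ with probability at most $Ce^{-cx}$, whatever the number of variables. For bounded variables this follows from Talagrand's convex concentration inequality \cite[Chapter 4]{Ledoux}. The law $\mathcal N_p$ is log-concave and so satisfies a Poincar\'e inequality \cite{Bobkov}, which passes to products and implies the same bound \cite[Chapters 3 and 5]{Ledoux}. Integrating the tail shows that $(\E Y^q)^{1/q}$ is within $C\sigma$ of the median.

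(b) The upper bound follows from symmetry and the inequalities of Khintchine and Minkowski. For the other claims it suffices to show that, for each $x>0$, $\Pp(|\sum_iz_iX_i|>x)$ has a positive lower bound independent of $z$. The Berry--Esseen theorem gives such a bound when $\max_i|z_i|\le\delta$, for a suitable $\delta=\delta(x)>0$. Otherwise the probability is at least $\frac12\Pp(|X_1|>x/\delta)>0$ by symmetry.
\end{proof}

To estimate $\sigma$ we use the following inequality. If $g_i\ge0$ and $\|z\|_{\ell^2}\le1$, two applications of the Cauchy--Schwarz inequality give
\begin{align}\label{eq:weak}
\Big\|\sum_i|z_i|g_i\Big\|_q\le\Big\|\sum_ig_i\Big\|_q^{1/2}\Big\|\sum_iz_i^2g_i\Big\|_q^{1/2}
\le\Big\|\sum_ig_i\Big\|_q^{1/2}\max_i\|g_i\|_q^{1/2}.
\end{align}

\section{Projections of random functions with fractal singularities}\label{Sec:main}

We begin with the geometry. We call the case $\gamma=m<d$ \emph{critical}, and put
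\begin{align*}
\rho_j=2^{j(m-\gamma)},\qquad
b_j=\begin{cases}\rho_j,&\gamma<m,\\ j,&\gamma=m<d,\\ 1,&\text{otherwise}.\end{cases}
\end{align*}
For $F\in\Mm$ and $j\ge j_0$ let
\begin{align*}
G_j=G_j^F=\beta^{-j}\sum_{Q\in T_j,\ Q\subset E}F_*\one_Q=\rho_j\sum_{Q\in T_j,\ Q\subset E}\chi_Q.
\end{align*}
Thus $G_j(y)/\rho_j$ is a weighted count of the cubes of $T_j$ on the fibre over $y$. The next theorem bounds its moments uniformly in $F$. Moments of order below one will be needed for Besov spaces with $q<2$.

\begin{theorem}\label{Thm:geom}
For every integer $a_0\ge2$ there is $K_0(a_0)$ with the following property. Almost surely, for every class $\Mm(E,K,\Lambda)$ with $K\ge K_0(a_0)$ there is a finite random constant $C$, depending on the class and on $T$, such that
\begin{align*}
\int_{\R^m}(G_j^F)^a\le Cb_j^{a-1}\qquad\text{for all }F\in\Mm,\quad j\ge j_0,\quad\tfrac12\le a\le a_0.
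\end{align*}
\end{theorem}

\begin{proof}
There are countably many classes, so we fix one. All $G_j$ are supported in a fixed ball. If $\beta=1$, then $G_j=G_{j_0}\le C$ and $b_j=1$, and we are done. Assume $\beta<1$. Then $b_j\ge1$ is non-decreasing and
\begin{align}\label{eq:sumrho}
\rho_1+\dots+\rho_j\le Cb_j.
\end{align}
By \eqref{eq:GW1}, $\int G_j\le2^{-j\gamma}\#T_j\le C$, which is the case $a=1$. By H\"older's inequality it remains to treat the integers $2\le a\le a_0$ and $a=1/2$.

Let $R=(2a_0+1)d$ and $\e=\gamma/(4a_0)$. Choose $K_0>r+Rd/\e$, and let $\mathcal D_j\subset\Mm$ be the nets in \eqref{eq:net}. Lemma \ref{Lem:cube} gives $G_j\le C2^{jd}$ and $\|G_j^F-G_j^{\tilde F}\|_1\le C4^{jd}\|F-\tilde F\|_{C^1}$. Hence, if $\|F-\tilde F\|_{C^r}\le2^{-Rj}$, $i\in\{j,j+1\}$ and $1\le a\le a_0$, then
\begin{align}\label{eq:transfer}
\|G_i^F-G_i^{\tilde F}\|_a+\int\big|(G_i^F)^{1/2}-(G_i^{\tilde F})^{1/2}\big|\le C2^{-jd}.
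\end{align}

Let $\E_j$ denote expectation given $T_0,\dots,T_j$. In the rest of the proof $Q$ runs over all children of those cubes of $T_j$ that lie in $E$. With $g_Q=\beta^{-j}F_*\one_Q=2^{m-d}\rho_j\chi_Q$ and $\xi_Q=\beta^{-1}\one_{\{Q\in T_{j+1}\}}$ we have
\begin{align*}
G_j=\sum_Qg_Q,\qquad G_{j+1}=\sum_Q\xi_Qg_Q.
\end{align*}
The $\xi_Q$ are bounded and conditionally i.i.d.\ with mean one.

\medskip
\emph{Integer moments.} Let $2\le a\le a_0$, and assume the claim for the exponents $1,\dots,a-1$. Put $M_j=\sup_{F\in\Mm}\|G_j\|_a<\infty$. Expand $G_{j+1}^a$ and group the terms by the number $i$ of distinct cubes in them. Since $g_Q\le C\rho_j$,
\begin{align*}
\E_j\int G_{j+1}^a\le\int G_j^a+C\sum_{i=1}^{a-1}\rho_j^{a-i}\int G_j^i\le M_j^a+C\rho_jb_j^{a-2}.
\end{align*}
Also $\|g_Q\|_a\le C\rho_j2^{-jm/a}=C\rho_j^{1-1/a}2^{-j\gamma/a}\le Cb_j^{1-1/a}2^{-4\e j}$. By \eqref{eq:weak}, the number $\sigma$ of Lemma \ref{Lem:prob}(a) for the family $(g_Q)$ in $L^a$ satisfies
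\begin{align*}
\sigma\le C2^{-2\e j}\big(M_j+b_j^{1-1/a}\big).
\end{align*}
Apply that lemma conditionally, with $x=2^{\e j}$, to each $F\in\mathcal D_j$. By \eqref{eq:net}, the Borel--Cantelli lemma and \eqref{eq:transfer}, almost surely for all large $j$
\begin{align*}
M_{j+1}\le\big(M_j^a+C\rho_jb_j^{a-2}\big)^{1/a}+C2^{-\e j}\big(M_j+b_j^{1-1/a}\big).
\end{align*}
Taking the $a$th power gives
\begin{align*}
M_{j+1}^a\le(1+C2^{-\e j})M_j^a+C\rho_jb_j^{a-2}+C2^{-\e j}b_j^{a-1}.
\end{align*}
The product of the factors $1+C2^{-\e j}$ converges. Iteration and \eqref{eq:sumrho} therefore give $M_j^a\le Cb_j^{a-1}$.

\medskip
\emph{The moment of order $1/2$.} Put $I_j=\int G_j^{1/2}$. The Cauchy--Schwarz inequality, \eqref{eq:chi} and \eqref{eq:GW1} give
\begin{align*}
I_j\le C|\supp G_j|^{1/2}\le C\min(1,\rho_j^{-1/2}).
\end{align*}
This proves the claim unless $\gamma=m$. We assume this from now on, so that $\rho_j=1$.

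For $0\le x\le1/\beta$ we have $\sqrt x\le1+\frac12(x-1)-c(x-1)^2$. We use this with $x=G_{j+1}/G_j$. The conditional variance of $G_{j+1}$ is $(\beta^{-1}-1)\sum_Qg_Q^2$, so
\begin{align}\label{eq:drift}
\E_jI_{j+1}\le I_j-cJ_j,\qquad J_j=\int_{\{G_j>0\}}G_j^{-3/2}\sum_Qg_Q^2.
\end{align}

We next show that $J_j\ge cI_j^3$. For $\nu\in\Z^m$ let $N_\nu$ be the number of cubes $Q$ with $F(x_Q)\in2^{-j}(\nu+[0,1)^m)$. Put $N^*_\nu=\sum_{|\nu'-\nu|\le C_0}N_{\nu'}$. By \eqref{eq:chi}, if $C_0$ is large, then $G_j\le CN_\nu^*$ on the support of each $g_Q$ counted in $N_\nu$. Moreover, $\int g_Q^2\ge(\int g_Q)^2/|\supp g_Q|\ge c2^{-jm}$. With sums taken over $N_\nu>0$, we obtain
\begin{align*}
J_j\ge c2^{-jm}\sum_\nu N_\nu(N_\nu^*)^{-3/2},\qquad
I_j\le C2^{-jm}\sum_\nu N_\nu^{1/2},\qquad
2^{-jm}\sum_\nu N_\nu^*\le C.
\end{align*}
The second inequality uses the subadditivity of the square root, and the third is \eqref{eq:GW1}. Since $N_\nu\le N_\nu^*$,
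\begin{align*}
N_\nu^{1/2}\le\big(N_\nu(N_\nu^*)^{-3/2}\big)^{1/3}(N_\nu^*)^{2/3},
\end{align*}
and H\"older's inequality gives $I_j\le CJ_j^{1/3}$.

Changing one $\xi_Q$ changes $I_{j+1}$ by at most $\delta_Q=\int(g_Q/\beta)^{1/2}\le C2^{-jm}$. By the bounded differences inequality \cite{McD}, the event $I_{j+1}>\E_jI_{j+1}+x(\sum_Q\delta_Q^2)^{1/2}$ has probability at most $e^{-2x^2}$. Take $x=2^{\e j}$, and note that $\e\le m/8$ and $\sum_Q\delta_Q^2\le C2^{-jm}$. By \eqref{eq:net}, the Borel--Cantelli lemma and \eqref{eq:drift}, almost surely for all large $j$
\begin{align*}
I_{j+1}\le I_j-cI_j^3+C2^{-j/4}
\end{align*}
for all $F\in\mathcal D_j$. As $I_j$ is bounded, \eqref{eq:transfer} extends this to all $F\in\Mm$.

Put $y_j=I_j+C'2^{-j/4}$ with $C'$ large. Then
\begin{align*}
0<y_{j+1}\le y_j-cI_j^3-2^{-j/4}\le y_j-c'y_j^3.
\end{align*}
It follows that $y_{j+1}^{-2}\ge y_j^{-2}+2c'$ for all large $j$. Hence $I_j\le Cj^{-1/2}$ uniformly in $F$.
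\end{proof}

The following lemma connects the projected wavelets with the functions $\chi_Q$.

\begin{lemma}\label{Lem:atom}
Let $A=A_{F,w}$ with $(F,w)\in\Aa$, let $Q$ have level $j$, and let $n\ge1$. If $j<j_0$, then $|\theta_n*A\Psi_Q^\ell|\le C2^{-nr}$. If $j\ge j_0$, then $A\Psi_Q^\ell=0$ unless $Q\subset E$, and in that case
\begin{align*}
|\theta_n*A\Psi^\ell_Q|\le C2^{-|n-j|r}\,2^{-j(d-m)}\,\omega_{\min(n,j)}*\chi_Q,
\qquad\text{where }\omega_i=2^{im}\one_{B(0,C2^{-i})}.
\end{align*}
\end{lemma}

\begin{proof}
Let $j\ge j_0$ and $i=\min(n,j)$. Both $Q$ and $\supp\Psi_Q^\ell$ lie in a cube $P$ of side $C2^{-j}$. If $P$ meets $\supp w$, then $P\subset E$, because $j_0$ is large. The function $\theta_n*A\Psi_Q^\ell$ is supported in a ball $B(F(x_Q),C_12^{-i})$. If the constant in $\omega_i$ is large enough, then $\omega_i*\chi_Q=2^{(i-j)m}$ on this ball. It therefore suffices to prove
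\begin{align}\label{eq:sup}
\|\theta_n*A\Psi_Q^\ell\|_\infty\le C2^{-|n-j|r}2^{im-jd}.
\end{align}

For $j>n$ this is \eqref{eq:moments} applied to $\varphi=w\,\theta_n(y-F(\cdot))$, whose $C^r$ norm is at most $C2^{n(m+r)}$.

For $j\le n$, let $v_1,\dots,v_m$ be the columns of $DF^+$. They are bounded in $C^r$ on $E$. If $h\in C^1$ is supported in the interior of $E$, integration by parts gives
\begin{align*}
\partial_kF_*h=F_*\operatorname{div}(hv_k).
\end{align*}
Using this $r$ times, together with the bound for $F_*\one_P$, we get $\|\nabla^rA\Psi_Q^\ell\|_\infty\le C2^{jr}2^{-j(d-m)}$. Since $\theta$ is a sum of $r$th derivatives of test functions, $\|\theta_n*g\|_\infty\le C2^{-nr}\|\nabla^rg\|_\infty$. This proves \eqref{eq:sup}. For $j<j_0$ the same argument applies with the bound $F_*\one_E\le C$.
\end{proof}

We can now state the main result. With $t_q$ as in \eqref{eq:tq}, put
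\begin{align*}
\lambda_n(q)=2^{-n(\alpha+d-m)}\rho_n^{-1/2}b_n^{1/2-1/q}
=\begin{cases}2^{-nt_q}\,n^{1/2-1/q}&\text{if }\gamma=m<d,\\ 2^{-nt_q}&\text{otherwise}.\end{cases}
\end{align*}
Note that $\log\lambda_n(q)$ is an affine function of $1/q$.

\begin{theorem}\label{Thm:main}
Let $f$ be as in Definition \ref{Def:prior}, with $s-\gamma/p>-r$. There is an event of probability one on which the following holds for every generalised projection $A=A_{F,w}$, of any rank $m$, such that $w$ is not identically zero on $\tau$, and for every $q\in[1,\infty]$ with $|t_q|<r$.
\begin{enumerate}
\item[\textup{(i)}] If $q<\infty$, then
\begin{align*}
0<\liminf_{n\to\infty}\frac{\|\theta_n*Af\|_q}{\lambda_n(q)}\le\limsup_{n\to\infty}\frac{\|\theta_n*Af\|_q}{\lambda_n(q)}<\infty.
\end{align*}
\item[\textup{(ii)}] Let $t\in\R$ and $1\le u\le\infty$. Then $Af\in B^t_{qu}(\R^m)$ if and only if either $t<t_q$, or $t=t_q$ and
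\begin{align*}
\begin{cases}
\frac1u<\frac1q-\frac12\ \text{ or }\ (q,u)=(2,\infty),&\text{in the critical case }\gamma=m<d,\\[2pt]
q<\infty\ \text{ and }\ u=\infty,&\text{in all other cases}.
\end{cases}
\end{align*}
\item[\textup{(iii)}] Provided that such a $q$ exists,
\begin{align*}
F(\tau\cap\{w\ne0\})\subset\singsupp_r(Af)\subset F(\tau\cap\supp w).
\end{align*}
In particular $\singsupp_r(Af)=F(\tau)$ if $w$ has no zeros on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $m$. We condition on a tree for which \eqref{eq:GW1}, \eqref{eq:GW2} and the conclusion of Theorem \ref{Thm:geom}, for all $a_0$, hold. For $Q\in T_j$ write $g^\ell_{n,Q}=2^{-j\alpha}\theta_n*A\Psi_Q^\ell$, and put
\begin{align*}
H_n=\theta_n*Af=\sum_{Q\in T,\ \ell}X_Q^\ell\,g^\ell_{n,Q},\qquad
S_{n,j}^2=\sum_{Q\in T_j,\ \ell}|g_{n,Q}^\ell|^2,\qquad S_n^2=\sum_jS_{n,j}^2.
\end{align*}
Within a class $\Aa$ all these functions are supported in a fixed ball. By \eqref{eq:moments} and \eqref{eq:GW1}, $\sum_{Q,\ell}\|g_{n,Q}^\ell\|_\infty<\infty$. For $q<\infty$ let $\mu_n(q)=(\E_X\|H_n\|_q^q)^{1/q}$. Lemma \ref{Lem:prob}(b) and Fubini's theorem give
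\begin{align}\label{eq:mu}
c_q\|S_n\|_q\le\mu_n(q)\le C_q\|S_n\|_q.
\end{align}
We shall estimate $S_n$ from both sides, and show that $\|H_n\|_q$ is close to $\mu_n(q)$ for all $A$ at once.

\medskip
\emph{Step 1: upper bounds.} Let $q\le a_0$, and let $\Aa$ be a class with $K\ge K_0(a_0)$. For $j\ge j_0$ we use Lemma \ref{Lem:atom}, Minkowski's integral inequality, and the bounds $\|\omega_i\|_1\le C$ and $\sum_Q\chi_Q^2\le CG_j/\rho_j$. Together with Theorem \ref{Thm:geom} for $a=q/2$, they give
\begin{align}\label{eq:Snj}
\|S_{n,j}\|_q\le C2^{-|n-j|r}2^{-j(\alpha+d-m)}\rho_j^{-1/2}\|G_j^{1/2}\|_q\le C2^{-|n-j|r}\lambda_j(q).
\end{align}
Similarly, if $\|z\|_{\ell^2}\le1$, then \eqref{eq:weak} and Theorem \ref{Thm:geom} for $a=q$ give
\begin{align*}
\Big\|\sum_{Q\in T_j,\ \ell}z_Q^\ell\,g_{n,Q}^\ell\Big\|_q
&\le C2^{-|n-j|r}2^{-j(\alpha+d-m)}\big(\rho_j^{-1}\|G_j\|_q\,2^{-jm/q}\big)^{1/2}\\
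&\le C2^{-|n-j|r}\lambda_j(q)\,\big(b_j2^{-jm}\big)^{1/(2q)}.
\end{align*}
So far no condition on $t_q$ has been used.

Now assume $|t_q|<r$. In every case $b_j2^{-jm}$ decays exponentially. Choose a deterministic $\eta>0$ such that $(b_j2^{-jm})^{1/(2q)}\le C2^{-2\eta j}$ and $|t_q|+2\eta<r$. We sum over $j$, using
\begin{align*}
\lambda_j(q)\le2^{|n-j||t_q|}(1+|n-j|)^{1/2}\lambda_n(q).
\end{align*}
The levels $j<j_0$ contribute at most $C2^{-nr}$. Uniformly in $\Aa$ we obtain
\begin{align}\label{eq:upper}
\|S_n\|_q\le C\lambda_n(q),\qquad
\sigma_n:=\sup_{\|z\|_{\ell^2}\le1}\Big\|\sum_{Q\in T,\ \ell}z_Q^\ell\,g_{n,Q}^\ell\Big\|_q\le C2^{-2\eta n}\lambda_n(q).
\end{align}

\medskip
\emph{Step 2: simultaneous concentration.} Keep $q$ and $\eta$ as above. Put $R=m+2r+1$, assume also that $K>r+Rd/\eta$, and let $\mathcal D_n\subset\Aa$ be the nets in \eqref{eq:net} with $\e=\eta$. Apply Lemma \ref{Lem:prob}(a) with $x=2^{\eta n}$. By the Borel--Cantelli lemma, almost surely for all large $n$ and all pairs in $\mathcal D_n$,
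\begin{align*}
\big|\|H_n\|_q-\mu_n(q)\big|\le2^{\eta n}\sigma_n\le C2^{-\eta n}\lambda_n(q).
\end{align*}

Let $(F,w)$ and $(\tilde F,\tilde w)$ be pairs in $\Aa$ at $C^r$ distance at most $2^{-Rn}$. For every $y$,
\begin{align*}
\big\|w\,\theta_n(y-F(\cdot))-\tilde w\,\theta_n(y-\tilde F(\cdot))\big\|_{C^r}\le C2^{n(m+r+1)}2^{-Rn}=C2^{-nr}.
\end{align*}
By \eqref{eq:Xi}, the corresponding functions satisfy $\|H_n-\tilde H_n\|_q\le C\Xi2^{-nr}$, and hence also $|\mu_n(q)-\tilde\mu_n(q)|\le C(\E_X\Xi^q)^{1/q}2^{-nr}$. Both bounds are $o(\lambda_n(q))$, since $t_q<r$. Thus almost surely, for every pair in $\Aa$,
\begin{align}\label{eq:conc}
\|H_n\|_q=\mu_n(q)+o(\lambda_n(q)).
\end{align}

We intersect these events over all rational $q\ge1$ with $|t_q|<r$, and over all $E$ and $\Lambda$, with one sufficiently large $K$ for each $q$. On the resulting event of probability one, \eqref{eq:conc} holds for all such $q$ and all generalised projections. The rest of the proof is deterministic, and its constants may depend on $A$.

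\medskip
\emph{Step 3: lower bounds.} Take $x_0\in\tau$ with $w(x_0)\ne0$. Let $L=DF(x_0)$, and choose $\ell$ by Lemma \ref{Lem:nonzero}. For a cube $Q$ of level $n$, a change of variables gives
\begin{multline*}
2^{n(d-m)}(\theta_n*A\Psi_Q^\ell)\big(F(x_Q)+2^{-n}y\big)\\
=\int\Psi^\ell(x)\,w(x_Q+2^{-n}x)\,\theta\big(y-2^n[F(x_Q+2^{-n}x)-F(x_Q)]\big)\,dx.
\end{multline*}
As $n\to\infty$ and $x_Q\to x_0$, this converges uniformly in $y$ to the non-zero function $w(x_0)\,\theta*L_*\Psi^\ell$. Hence $x_0$ has an open neighbourhood $O$ such that
\begin{align*}
\|g^\ell_{n,Q}\|_2^2\ge c\,2^{-2n(\alpha+d-m)}2^{-nm}
\end{align*}
for all large $n$ and all $Q\in T_n$ contained in $O$. Summing with \eqref{eq:GW2}, we get $\|S_{n,n}\|_2\ge c\lambda_n(2)$.

For $1\le q<\infty$ put $q^*=4$ if $q\le2$, and $q^*=1$ if $q>2$. Write $\frac12=\frac\vartheta q+\frac{1-\vartheta}{q^*}$, so that $\frac13\le\vartheta\le1$. H\"older's inequality and \eqref{eq:Snj} for $q^*$ give
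\begin{align*}
c\le\frac{\|S_{n,n}\|_2}{\lambda_n(2)}\le C^{1-\vartheta}\Big(\frac{\|S_{n,n}\|_q}{\lambda_n(q)}\Big)^{\vartheta}.
\end{align*}
Therefore $\|S_n\|_q\ge\|S_{n,n}\|_q\ge c_A\lambda_n(q)$ for large $n$, where $c_A>0$ does not depend on $q$. With \eqref{eq:mu}, \eqref{eq:upper} and \eqref{eq:conc} this yields
\begin{align}\label{eq:two}
c_Ac_q\le\liminf_{n\to\infty}\frac{\|H_n\|_q}{\lambda_n(q)}\le\limsup_{n\to\infty}\frac{\|H_n\|_q}{\lambda_n(q)}<\infty
\end{align}
for all rational $q\ge1$ with $|t_q|<r$.

\medskip
\emph{Step 4: proof of \textup{(i)} and \textup{(ii)}.} By H\"older's inequality, $\Phi_n(q)=\log(\|H_n\|_q/\lambda_n(q))$ is a convex function of $1/q$. If $q$ is irrational and $|t_q|<r$, choose nearby rationals $q_0<q<q_1<q_2$ to which \eqref{eq:two} applies. Convexity bounds $\Phi_n(q)$ from above in terms of $\Phi_n(q_0)$ and $\Phi_n(q_1)$, and from below in terms of $\Phi_n(q_1)$ and $\Phi_n(q_2)$. This proves (i).

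For $q<\infty$ and $t<r$, (i) and \eqref{eq:means} show that $Af\in B^t_{qu}$ if and only if $(2^{nt}\lambda_n(q))_n\in\ell^u$. This is the condition in (ii). Values $t\ge r$ are then excluded by the inclusions between Besov spaces.

Let $q=\infty$ and $|t_\infty|<r$. Then $|t_{q_1}|<r$ for all large finite $q_1$, and $t_{q_1}\to t_\infty$. The embedding $B^t_{q_1u}\subset B^{t-m/q_1}_{\infty u}$ gives $Af\in B^t_{\infty u}$ for all $t<t_\infty$. On the other hand, for large rationals $q_0<q_1$,
\begin{align*}
\Phi_n(q_1)\le\frac{q_0}{q_1}\Phi_n(q_0)+\Big(1-\frac{q_0}{q_1}\Big)\Phi_n(\infty).
\end{align*}
Keep $q_0$ fixed, and let first $n\to\infty$ and then $q_1\to\infty$. Since $c_{q_1}\to\infty$, \eqref{eq:two} forces $\Phi_n(\infty)\to\infty$. As $\lambda_n(\infty)\ge2^{-nt_\infty}$, we conclude that $Af\notin B^{t_\infty}_{\infty\infty}$. This completes (ii).

\medskip
\emph{Step 5: proof of \textup{(iii)}.} For real $\varphi\in C_0^\infty(\R^m)$ we have
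\begin{align*}
\varphi\,Af=A_{F,w_\varphi}f,\qquad w_\varphi=(\varphi\circ F)\,w.
\end{align*}
Let $y=F(x_0)$ with $x_0\in\tau$ and $w(x_0)\ne0$. If $Af$ were $C^r$ near $y$, some $\varphi$ with $\varphi(y)=1$ would satisfy $\varphi Af\in C_0^r\subset B^t_{qq}$ for all $t<r$. Since $w_\varphi(x_0)\ne0$, this contradicts (ii) for $A_{F,w_\varphi}$.

If $y\notin F(\tau\cap\supp w)$, choose $\varphi$ equal to one near $y$ and with support disjoint from this compact set. Then $\supp w_\varphi$ is disjoint from $\tau$, so it meets $\supp\Psi_Q^\ell$ for only finitely many $Q\in T$. Hence $w_\varphi f\in C^r_0$. Its push-forward is $C^r$ as well, because a submersion is a coordinate projection in suitable local coordinates.
\end{proof}

The choice $F=\mathrm{id}$ is never critical, and gives the following.

\begin{corollary}\label{Cor:id}
Let $t_q=s-d/p+(d-\gamma)/q$. Almost surely, for every real $w\in C_0^\infty(\R^d)$ that is not identically zero on $\tau$, and all $1\le q,u\le\infty$ with $|t_q|<r$,
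\begin{align*}
wf\in B^t_{qu}\iff t<t_q,\quad\text{or}\quad t=t_q\text{ and }q<u=\infty.
\end{align*}
If $s<r$, then $f\in B^{s-\gamma/p}_{p\infty}$ and $\singsupp_r(f)=\tau$ almost surely.
\end{corollary}

For $q=u=p$ this is \eqref{eq:old}, and for $q=u$ it shows that the exponent of Schwab and Stein cannot be improved. In \cite{KLSS} the function is restricted to the unit cube. This makes no difference, because on $\{\tau\ne\emptyset\}$ the set $\tau$ almost surely meets the open cube. Indeed, $\#T_j\to\infty$ on this event, and each cube of $T_j$ has, independently and with a fixed positive probability, an interior grandchild with infinitely many descendants.

\section{Consequences for tomography}\label{Sec:tomo}

\subsection{A single radiograph}

Let $d\ge2$. For a unit vector $e$, let $\pi_e$ be the orthogonal projection onto $e^\perp$. Then $P_ef=(\pi_e)_*f$ is the X-ray transform of $f$ in the direction $e$.

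\begin{corollary}
Let $t_q$ be given by \eqref{eq:tq} with $m=d-1$, and suppose that $1<q<\infty$ and $|t_q|<r$. Almost surely on $\{\tau\ne\emptyset\}$, for every direction $e$,
\begin{align*}
\singsupp_r(P_ef)=\pi_e(\tau),\qquad\text{and}\qquad P_ef\in W^{t,q}\iff t<t_q,
\end{align*}
where $W^{t,q}$ is the Bessel potential space.
\end{corollary}

\begin{proof}
Apply Theorem \ref{Thm:main} with $w=1$ near $\supp f\cup\tau$, and use the embeddings $B^t_{q1}\subset W^{t,q}\subset B^t_{q,\max(q,2)}$. The index $u=\max(q,2)$ satisfies neither endpoint condition in (ii).
\end{proof}

{\bf Example 2.} Let $d=2$ and $\gamma=1$, so that the singular set has the dimension of an edge, and let $|\alpha+1|<r$. On $\{\tau\neq\emptyset\}$ the image $f$ belongs to $B^{\alpha+1}_{1u}$ only for $u=\infty$. Every one of its radiographs belongs to $B^{\alpha+1}_{1u}$ exactly when $u>2$. If instead $\gamma<1$, projection brings no gain at all in the scale $B^t_{1u}$. If $\gamma>1$, it gains $(\gamma-1)/2$ derivatives.

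\subsection{The wave front set}

Limited-angle data determine stably only the singularities whose direction is conormal to a measured line \cite{Quinto}. It is therefore useful to know in which directions $f$ is singular. A pair $(x_0,\xi_0)$ with $\xi_0\ne0$ lies outside the Sobolev wave front set $WF^t(f)$ if there are a real cut-off $w$ with $w(x_0)\ne0$ and an open cone $\Gamma\ni\xi_0$ such that
\begin{align}\label{eq:WF}
\int_\Gamma|\widehat{wf}(\xi)|^2(1+|\xi|^2)^t\,d\xi<\infty.
\end{align}

\begin{corollary}
Let $t_*=s-d/p+(d-\gamma)/2$, and assume that $-r<t_*<r-(d-1)/2$. Almost surely
\begin{align*}
WF^t(f)=\begin{cases}\emptyset,&t<t_*,\\ \tau\times(\R^d\setminus\{0\}),&t_*\le t\le r.\end{cases}
\end{align*}
\end{corollary}

\begin{proof}
The function $f$ is $C^r$ outside $\tau$, and $f\in H^t=B^t_{22}$ for $t<t_*$ by Corollary \ref{Cor:id}. It remains to exclude \eqref{eq:WF} for $x_0\in\tau$ and $t=t_*$. If it held, polar coordinates would give a unit vector $e\in\Gamma$ with
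\begin{align*}
\int_1^\infty|\widehat{wf}(\varrho e)|^2\varrho^{2t_*+d-1}\,d\varrho<\infty.
\end{align*}
The function $\varrho\mapsto\widehat{wf}(\varrho e)$ is the Fourier transform of the real distribution $A_{F,w}f$, where $F(x)=x\cdot e$. So $A_{F,w}f\in B_{22}^{t_*+(d-1)/2}(\R)$. For $m=1$ formula \eqref{eq:tq} gives $t_2=t_*+(d-1)/2$. This contradicts Theorem \ref{Thm:main}(ii), which applies even though $e$ and $w$ depend on $f$.
\end{proof}

Thus every point of $\tau$ is singular in every direction and with the same Sobolev order. In this sense the whole fractal is visible from any open range of angles, however narrow.

\begin{thebibliography}{99}\small
\bibitem{ASS} F. Abramovich, T. Sapatinas and B. W. Silverman, \emph{Wavelet thresholding via a Bayesian approach}, J. R. Stat. Soc. Ser. B, 60 (1998), pp. 725--749.
\bibitem{AN} K. B. Athreya and P. E. Ney, \emph{Branching Processes}, Springer, 1972.
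\bibitem{BR} H. Bierm\'e and F. Richard, \emph{Estimation of anisotropic Gaussian fields through Radon transform}, ESAIM Probab. Stat., 12 (2008), pp. 30--50.
\bibitem{Bobkov} S. G. Bobkov, \emph{Isoperimetric and analytic inequalities for log-concave probability measures}, Ann. Probab., 27 (1999), pp. 1903--1921.
\bibitem{Bochkina} N. Bochkina, \emph{Besov regularity of functions with sparse random wavelet coefficients}, arXiv:1310.3720.
\bibitem{BE} A. Bonami and A. Estrade, \emph{Anisotropic analysis of some Gaussian models}, J. Fourier Anal. Appl., 9 (2003), pp. 215--236.
\bibitem{CSS} A. Chang, P. Shmerkin and V. Suomala, \emph{Sharp Favard length of random Cantor sets}, arXiv:2512.17753.
\bibitem{Durand} A. Durand, \emph{Random wavelet series based on a tree-indexed Markov chain}, Comm. Math. Phys., 283 (2008), pp. 451--477.
\bibitem{HJV} A. Horst, T. Jahn and F. Voigtlaender, \emph{Besov regularity of random wavelet series}, arXiv:2411.18155.
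\bibitem{KLSS} H. Kekkonen, M. Lassas, E. Saksman and S. Siltanen, \emph{Random tree Besov priors -- Towards fractal imaging}, arXiv:2103.00574.
\bibitem{KT} H. Kekkonen and A. Tataris, \emph{Random tree Besov priors: Data-driven regularisation parameter selection}, arXiv:2601.12957.
\bibitem{LSS} M. Lassas, E. Saksman and S. Siltanen, \emph{Discretization-invariant Bayesian inversion and Besov space priors}, Inverse Probl. Imaging, 3 (2009), pp. 87--122.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, Cambridge Univ. Press, 1989, pp. 148--188.
\bibitem{Meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge Univ. Press, 1992.
\bibitem{PR} Y. Peres and M. Rams, \emph{Projections of the natural measure for percolation fractals}, arXiv:1406.3736.
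\bibitem{PS} Y. Peres and B. Solomyak, \emph{How likely is Buffon's needle to fall near a planar Cantor set?}, Pacific J. Math., 204 (2002), pp. 473--496.
\bibitem{Quinto} E. T. Quinto, \emph{Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$}, SIAM J. Math. Anal., 24 (1993), pp. 1215--1225.
\bibitem{RS} M. Rams and K. Simon, \emph{The dimension of projections of fractal percolations}, arXiv:1306.3841.
\bibitem{Rychkov} V. S. Rychkov, \emph{On a theorem of Bui, Paluszy\'nski, and Taibleson}, Proc. Steklov Inst. Math., 227 (1999), pp. 280--292.
\bibitem{SchwabStein} C. Schwab and A. Stein, \emph{Multilevel Monte Carlo FEM for elliptic PDEs with Besov random tree priors}, arXiv:2302.00522.
\bibitem{SS} P. Shmerkin and V. Suomala, \emph{Spatially independent martingales, intersections, and applications}, Mem. Amer. Math. Soc., 251 (2018), no. 1195.
\bibitem{Triebel} H. Triebel, \emph{Theory of Function Spaces III}, Birkh\"auser, 2006.
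\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\end{thebibliography}

\end{document}
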